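\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\CM}{\textbf{CMAEL(CD)}}
\newcommand{\D}[1]{\mathbf{D}_{#1}}
\newcommand{\C}[1]{\mathbf{C}_{#1}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\vp}{\varphi}
\newcommand{\De}{\Delta}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Req}{\mathsf{Req}}
\newcommand{\Cnt}{\mathsf{Cnt}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\dom}{\mathsf{dom}}

\title{Near-linear tableau elimination and unconditional deterministic lower bounds for the coalitional logic of common and distributed knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-linear tableau elimination and unconditional lower bounds}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study the time needed to test satisfiability in the multiagent epistemic logic \CM, which has operators of common and distributed knowledge for all coalitions. For a formula of length $n$ with $k$ agents, the tableau procedure of Ajspur, Goranko and Shkatov has the time bound $\mathcal O(ckn\,2^{2ckn})$, for a constant $c$. We give a sound and complete procedure that runs in time $\mathcal O(\tau\,(kn)^3)$, where $\tau$ is the number of its states. Here $\tau\le\min\{2^d,3^{(n+1)/3}\}$, and $d$ is the number of distinct atomic and modal subformulae of the input. We then prove, without any unproved hypothesis, that when the number of agents is unbounded, every deterministic word RAM algorithm for the problem needs $2^d/d^{\mathcal O(1)}$ steps on some formulae of length $d^{\mathcal O(1)}$. In that setting the bound $2^d$ is thus optimal up to polynomial factors. For every fixed number $k\ge2$ of agents, we prove for the same algorithms the lower bounds $\tau^{1-o(1)}$ and $2^{(1-1/r)d}/d^{\mathcal O(1)}$, where $r=\binom{k}{\lfloor k/2\rfloor}$.
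\end{abstract}
\keywords{multi-agent epistemic logic, satisfiability, tableau, exact exponential algorithm, unconditional lower bound}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Specifications of distributed protocols and multiagent systems often refer to what a group of agents knows. Two notions of group knowledge are standard \cite{FHMV95}. Distributed knowledge is what follows from the pooled information of the members. Common knowledge is what they all know, know that they all know, and so on. Checking that such a specification is consistent amounts to testing satisfiability in an epistemic logic with both kinds of operators.

\subsection{Multiagent epistemic logics and the cost of deciding them}

The logic \CM\ has both operators for every non-empty coalition. Ajspur, Goranko and Shkatov \cite{AGS13} developed a sound and complete tableau procedure for it. They showed that on a formula of length $n$ with $k$ agents it stops within $\mathcal O(ckn\,2^{2ckn})$ steps, where $c$ is a constant such that $ckn$ bounds the size of the extended closure of the formula. This estimate is quadratic in their bound on the number of tableau states.

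The problem is EXPTIME-complete, so a procedure of this kind is usually called optimal. That notion does not distinguish a running time from its square root. We consider two finer questions. Can the bad states of a tableau be eliminated in time nearly linear in the number of states? Can some other method be substantially faster than listing the states?

Let $d$ be the number of distinct subformulae of the input that are atoms or begin with an epistemic operator. It plays the part that the number of variables plays in propositional satisfiability. Let $\tau$ be the number of locally consistent truth assignments to the subformulae. Our results are as follows. All algorithms are deterministic and run on the word RAM of Section~\ref{sec:ram}.

\begin{enumerate}
\item Satisfiability is decidable in time $\mathcal O(\tau\,(kn)^3)$. This is both $\mathcal O(2^d(kn)^3)$ and $\mathcal O(1.443^n(kn)^3)$ (Theorem~\ref{thm:upper}).
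\item If the number of agents is unbounded, every algorithm needs $2^d/d^{\mathcal O(1)}$ steps on some formulae of length $d^{\mathcal O(1)}$. These formulae use only common knowledge, and have modal depth $3$ and $\mathcal O(\log d)$ atoms. With distributed knowledge alone, the bound is $2^{d-\mathcal O(\sqrt{d\log d})}$ (Theorem~\ref{thm:lower}).
\item For a fixed number $k\ge2$ of agents the lower bound is $2^{(1-1/r)d}/d^{\mathcal O(1)}$, where $r=\binom{k}{\lfloor k/2\rfloor}$ (Theorem~\ref{thm:lower}). For ten agents the base already exceeds $1.99$.
\item Even for two agents, every algorithm needs $\tau^{1-o(1)}$ steps on some formulae of length $(\log\tau)^{\mathcal O(1)}$ (Theorem~\ref{thm:two}).
\end{enumerate}

The lower bounds are not restricted to tableau methods, and they use no complexity-theoretic hypothesis.

\subsection{Related work and comparison}

Our procedure is a maximal tableau in the style of Pratt \cite{Pratt79}, whereas that of \cite{AGS13} is incremental and may produce far fewer states on particular inputs. Our improvement concerns the worst case, and the two procedures can be run in alternation to obtain the better time on every input. In \cite{AGS13}, the symmetry of the epistemic relations is a complication that calls for analytic cuts. Here it is the source of the speed-up: it turns the realization of eventualities into undirected connectivity, which can be maintained under deletions by the method of \cite{HLT01}.

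The following earlier work is the closest to ours.

\begin{itemize}
\item EXPTIME-completeness for common knowledge is due to Halpern and Moses \cite{HM92}, who follow the treatment of \textbf{PDL} by Fischer and Ladner \cite{FL79}. These hardness proofs use alternating machines \cite{CKS81} and do not determine the base of the exponential.
\item Halpern and Shore \cite{HS04} give exponential-time procedures for common knowledge whose bounds do not depend on the cardinalities of the groups. Cut-free exponential-time tableaux for \textbf{PDL} with converse appear in \cite{GW10}.
\item Later work treats richer epistemic languages \cite{BS20,AAAFI23} and analytic cuts for distributed knowledge \cite{MLS26}. We know of no earlier result that determines the base for \CM\ or for its common knowledge fragment.
\item Unconditional lower bounds for pebble games are proved in \cite{AIK84,Ber13}, with exponents that are a constant fraction of those in the upper bounds. A recent quadratic bound for pushdown reachability is given in \cite{BM26}. These results concern multitape Turing machines.
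\item Heath, Kolesnikov and Ostrovsky \cite{HKO23} and Heath \cite{Heath23} simulate random access machines by cyclic circuits with polylogarithmic overhead.
\end{itemize}

Section~\ref{sec:cube} is an adaptation of the last of these. The read-once memory tree and the online radix routing used there come from \cite{Heath23}, and the packing argument is classical \cite[Section 3.4]{Lei92}. We give the proof in full because we need a version in which all wires follow the edges of a Boolean cube. What is specific to our lower bound is the encoding of Section~\ref{sec:lower}, which represents a cube of dimension $N$ by a formula with only $N+\mathcal O(\log N)$ atomic and modal subformulae.

\subsection{Structure of the paper}

Section~\ref{sec:syntax} fixes the logic and the model of computation. Section~\ref{sec:types} characterizes satisfiability by coherent sets of types. Section~\ref{sec:tableau} presents the procedure and proves its correctness and its time bound. Section~\ref{sec:cube} simulates machines by equations over the Boolean cube, and Section~\ref{sec:lower} translates these into formulae and derives the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

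%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Syntax and semantics}
\label{sec:syntax}

\subsection{Syntax of \CM}

Let $\Sigma$ be a finite non-empty set of agents. Unless we say that it is fixed, it may vary with the input. A \emph{coalition} is a non-empty subset of $\Sigma$. Formulae are given by
\[
\vp ::= p\mid\neg\vp\mid(\vp\wedge\vp)\mid\D A\vp\mid\C A\vp ,
\]
where $p$ is an atom and $A$ a coalition. We call $\D A$ and $\C A$ \emph{operators}, write $\D a$ for $\D{\{a\}}$, and call a formula \emph{modal} if it begins with an operator. The remaining connectives are abbreviations.

The set of subformulae of $\theta$ is $\Sub(\theta)$. The \emph{length} $n=|\theta|$ is the number of occurrences of atoms, connectives and operators. The \emph{rank} $d=d(\theta)$ is the number of atomic or modal members of $\Sub(\theta)$. By $k$ we denote the number of agents in $\theta$, or $1$ if there are none. Logarithms are binary.

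\subsection{Models and pseudo-models}

\begin{definition}
A \emph{pseudo-model} consists of a non-empty set of states, a valuation of the atoms at each state, and an equivalence relation $R_A$ for each coalition $A$, such that $R_A\subseteq R_B$ whenever $B\subseteq A$. It is a \emph{model} if $R_A=\bigcap_{a\in A}R_{\{a\}}$ for every $A$.
\end{definition}

The next definition lets us treat both kinds of operators at once.

\begin{definition}
The only \emph{step} of $\D B$ is the coalition $B$. The \emph{steps} of $\C B$ are the coalitions $\{b\}$ with $b\in B$. A coalition $A$ \emph{sees} $\D B$ if $B\subseteq A$, and it \emph{sees} $\C B$ if $A\cap B\ne\emptyset$.
\end{definition}

Every step of an operator sees that operator. If $A$ sees an operator, so does every superset of $A$.

For an operator $O$, let $R(O)$ be the transitive closure of the union of the relations $R_A$, where $A$ is a step of $O$. This is an equivalence relation. The formula $O\vp$ is true at $s$ iff $\vp$ is true throughout the $R(O)$-class of $s$; the Boolean clauses are standard. A formula is \emph{satisfiable} if it is true at some state of some model.

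\begin{lemma}
\label{lem:sees}
In any pseudo-model, if $A$ sees $O$, then $R_A\subseteq R(O)$. Hence states related by $R_A$ agree on every formula $O\vp$.
\end{lemma}

\begin{proof}
For $O=\D B$ the inclusion is part of the definition. For $O=\C B$, take $a\in A\cap B$; then $R_A\subseteq R_{\{a\}}\subseteq R(O)$. \qed
\end{proof}

We use the following result of \cite[Section 3.2]{AGS13}, proved there by an unravelling that goes back to \cite{FHV92}.

\begin{proposition}
\label{prop:pseudo}
A formula that is true at a state of a pseudo-model is satisfiable.
\end{proposition}

\subsection{Model of computation}
\label{sec:ram}

A \emph{word RAM} with word length $w$ has finitely many registers and $2^w$ memory cells, each holding $w$ bits. Memory that does not hold the input is initially zero. A program uses indirect loads and stores, integer arithmetic modulo $2^w$ (including multiplication and division), bitwise operations, shifts and conditional jumps, all at unit cost.

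By an \emph{algorithm} we mean a deterministic program together with an integer constant $\beta$. On input $\theta$ it runs with word length $\beta\lceil d+\log(kn)\rceil$, so it can address $2^{\beta d}(kn)^\beta$ cells. The input is a list of symbols, with atoms and agents numbered consecutively and coalitions written out.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Types and coherent sets for \CM}
\label{sec:types}

Coherent sets of types will serve the purpose that Hintikka structures serve in \cite{AGS13}. They involve subformulae only. In particular, we never add the unfoldings $\D a\C A\vp$, which bring the factor $k$ into the exponent.

\subsection{Types and their number}

\begin{definition}
A \emph{type} for $\theta$ is a set $\De\subseteq\Sub(\theta)$ such that, for all formulae $\neg\vp$, $\vp\wedge\psi$ and $O\vp$ in $\Sub(\theta)$:
\begin{itemize}
\item $\neg\vp\in\De$ iff $\vp\notin\De$;
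\item $\vp\wedge\psi\in\De$ iff $\vp,\psi\in\De$;
\item if $O\vp\in\De$, then $\vp\in\De$.
\end{itemize}
The number of types for $\theta$ is denoted by $\tau=\tau(\theta)$.
\end{definition}

An inductive count similar to the next one is used for bimodal logics in \cite{HK19}.

\begin{lemma}
\label{lem:count}
$\tau\le\min\{2^d,\,3^{(n+1)/3}\}$.
\end{lemma}

\begin{proof}
A type is determined by its atomic and modal members, so $\tau\le2^d$. Let $\tau^+(\vp)$ be the number of types for $\vp$ that contain $\vp$. We show by induction on $\vp$ that
\[
\tau(\vp)+j\,\tau^+(\vp)\le3^{(|\vp|+1+j)/3}\qquad\text{for all integers }j\ge0 .
\]
We use the inequality $m\le3^{m/3}$, which holds for all positive integers $m$.

For an atom, the left-hand side is $2+j$. For $\neg\psi$, it is at most $(1+j)\tau(\psi)\le3^{(1+j)/3}\,3^{(|\psi|+1)/3}$. A type for $\psi\wedge\chi$ is determined by its restrictions to $\Sub(\psi)$ and $\Sub(\chi)$. So in this case the left-hand side is at most
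\[
\bigl(\tau(\psi)+j\,\tau^+(\psi)\bigr)\,\tau(\chi)\le3^{(|\psi|+1+j)/3}\,3^{(|\chi|+1)/3}.
\]
Finally, $\tau(O\psi)=\tau(\psi)+\tau^+(\psi)$ and $\tau^+(O\psi)=\tau^+(\psi)$, so the claim for $O\psi$ and $j$ is the claim for $\psi$ and $j+1$. \qed
\end{proof}

\subsection{Equivalence of coherent sets and models}

Write $\De\sim_A\De'$ if the types $\De$ and $\De'$ contain the same formulae $O\vp$ for all operators $O$ that $A$ sees.

\begin{definition}
Let $S$ be a set of types, $\De\in S$ and $O\vp\in\Sub(\theta)\setminus\De$. We say that $\neg O\vp$ is \emph{realized at $\De$ in $S$} if there are $\De=\De_0,\dots,\De_m\in S$, with $m\ge0$, such that $\vp\notin\De_m$ and, for each $i<m$, $\De_i\sim_A\De_{i+1}$ for some step $A$ of $O$. The set $S$ is \emph{coherent} if this holds for all such $\De$ and $O\vp$.
\end{definition}

\begin{theorem}
\label{thm:coherent}
A formula $\theta$ is satisfiable iff it belongs to a member of a coherent set of types for $\theta$.
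\end{theorem}

\begin{proof}
Given a model, assign to each state the set of subformulae of $\theta$ true there. These sets are types. By Lemma~\ref{lem:sees}, states related by $R_A$ have types related by $\sim_A$. If $O\vp$ is false at a state, then a path along steps of $O$ leads from it to a state where $\vp$ is false, and the types on that path realize $\neg O\vp$. So the types of the states form a coherent set.

Conversely, let $S$ be coherent. Take $S$ as the set of states, let $R_A$ be $\sim_A$, and make $p$ true at $\De$ iff $p\in\De$. This is a pseudo-model, since a larger coalition sees at least the same operators. By induction, a subformula of $\theta$ is true at $\De$ iff it belongs to $\De$. Only the modal case needs an argument. If $O\vp\in\De$, then $O\vp$, and with it $\vp$, belongs to every type in the $R(O)$-class of $\De$, because each step of $O$ sees $O$. If $O\vp\notin\De$, coherence provides a type in that class that omits $\vp$. Now apply Proposition~\ref{prop:pseudo}. \qed
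\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tableau procedure for testing satisfiability in \CM}
\label{sec:tableau}

\subsection{Basic ideas and description of the procedure}

The \emph{states} of the tableau are the types for $\theta$, and we eliminate states until the remaining ones form a coherent set. A direct implementation is at least quadratic in $\tau$ for two reasons. The relations $\sim_A$ may contain quadratically many pairs, and realization has to be rechecked after states are removed. To avoid the first cost, we represent each equivalence class by one node, called a \emph{prestate}, and keep the prestates to the end. To avoid the second, we use the following theorem of Holm, de Lichtenberg and Thorup \cite{HLT01}.

\begin{proposition}
\label{prop:hlt}
An undirected graph on $V$ vertices, initially without edges, can be maintained deterministically under edge insertions, edge deletions and queries of whether two vertices are connected, in amortized time $\mathcal O(\log^2V)$ per operation.
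\end{proposition}

\subsubsection{Construction phase}

Let $S$ be the set of all types. For each $\chi=O\vp\in\Sub(\theta)$ build an undirected graph $G_\chi$ with the following vertices:
\begin{itemize}
\item the states that do not contain $\chi$;
\item for each step $A$ of $O$, one prestate for each $\sim_A$-class of these states;
\item one further vertex, the \emph{sink}.
\end{itemize}
Join each state to the prestates of its classes. Join it also to the sink if it does not contain $\vp$. Keep $G_\chi$ both as adjacency lists and in the data structure of Proposition~\ref{prop:hlt}.

\subsubsection{State elimination phase}

We keep a queue of states awaiting removal. Vertices can be \emph{marked}, separately in each graph. There are two rules.

\medskip\noindent
\textbf{Rule (M)}, for a vertex $v$ of $G_\chi$. If $v$ is unmarked and is not connected to the sink, traverse the component of $v$ and mark all its vertices. Add to the queue every state in this component that has never been queued.

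\medskip\noindent
\textbf{Rule (E)}. Take a state $\De$ from the queue and remove it from $S$. In each graph that contains $\De$, delete all edges at $\De$, and then apply \textbf{(M)} to each former neighbour of $\De$.

\medskip
We first apply \textbf{(M)} to every vertex of every graph, and then apply \textbf{(E)} until the queue is empty. The tableau is \emph{open} if some state left in $S$ contains $\theta$.

\begin{example}
The formula $\theta=\neg\D{\{a,b\}}p\wedge\neg\D{\{a,c\}}\neg\D ap$ is used in \cite{AGS13} to show the need for cuts. It has rank $4$ and eight types. Both $\{a,b\}$ and $\{a,c\}$ see $\D a$. A state that contains $\theta$ and $\D ap$ is therefore cut off from the sink in the graph for $\D{\{a,b\}}p$. A state that contains $\theta$ but not $\D ap$ is cut off in the graph for $\D{\{a,c\}}\neg\D ap$. So the tableau is not open.
\end{example}

\subsection{Soundness, completeness and complexity}

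\begin{lemma}
\label{lem:largest}
The final set $S$ is coherent and includes every coherent set.
\end{lemma}

\begin{proof}
Each step of $O$ sees $O$, so a sequence that realizes $\neg\chi$, for $\chi=O\vp$, consists of states that omit $\chi$. Hence, when the edges of the removed states have been deleted, $\neg\chi$ is realized at $\De$ in $S$ iff $\De$ is connected to the sink of $G_\chi$.

Let $S'$ be coherent. As long as $S'\subseteq S$, all edges at members of $S'$ are present, so no member of $S'$ is queued. Thus $S'\subseteq S$ throughout.

We claim that, after the initial applications of \textbf{(M)} and after each application of \textbf{(E)}, every vertex not connected to the sink is marked or is a removed state. This is clear initially. Suppose that $v\ne\De$ loses its connection when $\De$ is removed. A former simple path from $v$ to the sink passes through $\De$. The vertex just before $\De$ on that path was unmarked, is a former neighbour of $\De$, and lies in the new component of $v$. So \textbf{(M)} marks this component, which proves the claim.

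At the end every marked state has been removed. Every remaining state is therefore connected to the sink in each graph that contains it, and $S$ is coherent. \qed
\end{proof}

\begin{lemma}
\label{lem:time}
The procedure runs in time $\mathcal O(\tau\,(kn)^3)$.
\end{lemma}

\begin{proof}
The set $\Sub(\theta)$, the steps, and the operators seen by each step can be computed in time $\mathcal O((kn)^3)$. To list the types, go through the subformulae in order of length, branching at each atom and at each $O\vp$ for which $\vp$ has been included. Every branch ends in a type, so this takes time $\mathcal O(\tau n)$. There are at most $kn$ pairs of a modal subformula and a step of its operator. For each pair, radix sorting finds the classes in time $\mathcal O(\tau n)$.

There are at most $n$ graphs, each with $\mathcal O(k\tau)$ vertices and edges. Each edge is inserted once and deleted at most once. There is one connectivity query for each vertex at the start, and at most one for each deleted edge. Components only split, so the marked vertices always form a union of components. A traversal therefore visits only unmarked vertices, and all traversals of one graph take time $\mathcal O(k\tau)$ together. By Proposition~\ref{prop:hlt}, the total for all graphs is $\mathcal O(nk\tau\log^2(k\tau))$. Finally, $\log(k\tau)\le n+\log k\le kn$. \qed
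\end{proof}

\begin{theorem}
\label{thm:upper}
The tableau for $\theta$ is open iff $\theta$ is satisfiable. Hence satisfiability in \CM\ is decidable deterministically in time
\[
\mathcal O\bigl(\tau\,(kn)^3\bigr),\qquad\text{where }\tau\le\min\{2^d,\,3^{(n+1)/3}\}.
\]
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:coherent} with Lemmas~\ref{lem:count}, \ref{lem:largest} and \ref{lem:time}. \qed
\end{proof}

The procedure is constructive: by the proof of Theorem~\ref{thm:coherent}, the states of an open tableau form a pseudo-model for $\theta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Simulation of random access machines on the Boolean cube}
\label{sec:cube}

To match Theorem~\ref{thm:upper}, we must describe about $2^N$ steps of a machine by a formula of rank about $N$. The usual computation table is indexed by a time and a memory position, which would at least double the number of bits. In this section we describe the computation by facts indexed by a single $N$-bit number.

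We identify $\{0,1\}^N$ with $\{0,\dots,2^N-1\}$. The bit of weight $2^i$ in $x$ is $x_i$, and $x^{(i)}$ is the result of inverting it.

\begin{definition}
A \emph{cube system} of dimension $N$ consists of finitely many predicates on $\{0,1\}^N$ and a \emph{target} $(q_*,x_*)$, where $q_*$ is a predicate and $x_*$ a point. Each predicate $q$ has exactly one equation, of one of the forms
\[
\begin{array}{ll}
q(x)=[x_i=b], & q(x)=q'(x)\wedge q''(x),\\[2pt]
q(x)=q'(x)\vee q''(x),\qquad & q(x)=q'(x^{(i)}),
\end{array}
\]
where $b\in\{0,1\}$ and brackets denote a truth value. The system \emph{succeeds} if $q_*(x_*)$ is true in the least solution of the equations.
\end{definition}

Throughout this section, $N\ge5$, $T=2^{N-1}$, $w=N^3$, and $\Pi$ is a program whose code has at most $N$ bits. By the \emph{$N$-run} of $\Pi$ we mean its run with word length $w$, started with zero memory and with the code of $\Pi$ and the number $N$ in its first two registers. ``Polynomial'' means bounded by a polynomial in $N$ that does not depend on $\Pi$.

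We first arrange that every stored word is read at most once. We then route the reads through the cube so that no two of them use the same place.

\subsection{Reading each word once}

\begin{lemma}
\label{lem:once}
One can construct in polynomial time a binary word $v_0$ and Boolean circuits for functions $\pi$ and $f$ with the following properties. Put $v_p=0$ for $T\le p<2T$, and let
\[
p_t=\pi(v_t),\qquad v_{t+1}=f(v_t,v_{p_t})\qquad(0\le t<T-1).
\]
Then the numbers $p_t$ are pairwise distinct, and each satisfies $p_t\le t$ or $T\le p_t<2T$. Bit $0$ of $v_{T-1}$ is $1$ iff the $N$-run of $\Pi$ accepts within $\lfloor(T-1)/(2w+2)\rfloor$ steps.
\end{lemma}

\begin{proof}
We may assume that each machine step reads one cell, whose address is determined by the registers and the program counter, and then updates that cell, the registers and the counter. Halting configurations repeat.

Represent the memory by a complete binary tree of depth $w$. A leaf holds the content of a cell, and an inner node holds pointers to its two children. A pointer is either \emph{nil}, which stands for a subtree whose leaves all hold zero, or a time $p$, which refers to the node stored in $v_p$.

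The word $v_t$ contains an acceptance flag in bit $0$, the time $t$, the registers, the program counter, a phase counter, a pointer to the root, a buffer for $w+1$ nodes, and one stored node. Initially the root pointer is nil.

One machine step is simulated by a \emph{round} of $2w+2$ transitions. The first $w+1$ of them follow the path from the root to the accessed cell and copy its nodes into the buffer. Here $p_t$ is the pointer being followed. If it is nil, we put $p_t=T+t$ instead and buffer a node with two nil pointers, or a leaf holding zero.

The other $w+1$ transitions use $p_t=T+t$. Each stores one new node in $v_{t+1}$, starting with the updated leaf and going up the path. A new inner node points to the child just written and to the old child off the path. The last transition also updates the root pointer, the registers, the program counter and the flag.

At the start of each round, the non-nil pointers in the current tree, including the root pointer, are distinct, do not exceed the current time, and have never been read. A round preserves this, because it replaces all the nodes that it reads by new ones. So the $p_t$ are as claimed. All the operations are computed by circuits that can be built in polynomial time. \qed
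\end{proof}

\subsection{Routing the reads}

It is convenient to work first with whole words. An \emph{array program} has finitely many arrays, indexed by \emph{cells} $x\in\{0,1\}^N$ and holding words of a common length. It has rules of two kinds, each applying to all $x$.
\begin{itemize}
\item \emph{Computation:} from $X[x]=u$ and $Y[x]=v$ derive $Z[x]=g(x,u,v)$, provided that this value is defined. Here $g$ is a partial function, given by a circuit with an extra output that says whether it is defined. Either premise, or both, may be absent.
\item \emph{Hop:} from $X[x]=u$ derive $Z[x^{(i)}]=u$.
\end{itemize}
The program is \emph{functional} if no entry $X[x]$ has two derivable values.

\begin{lemma}
\label{lem:route}
One can construct in polynomial time a functional array program in which $\Val[T-1]=v_{T-1}$ is derivable, for a designated array $\Val$.
\end{lemma}

\begin{proof}
\emph{Channels.} A channel has its own arrays $H_0,\dots,H_N$. To send a word $u$ from cell $x$ to $Z[y]$ through an \emph{ascending} channel, we derive $H_0[x]=(y,u)$. A message $(y,u)$ in $H_i[x']$ is copied to $H_{i+1}[x']$ if $x'_i=y_i$. Otherwise it is copied to an auxiliary array, from which it hops along coordinate $i$ into $H_{i+1}$. Finally, $u$ is copied from $H_N[y]$ to $Z[y]$. In $H_i$ the message occupies the cell
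\[
\langle x,y\rangle_i=2^i\lfloor x/2^i\rfloor+(y\bmod2^i).
\]
A \emph{descending} channel runs from $H_N$ to $H_0$ and corrects the bits in the opposite order. A message sent through it from $y$ to $x$ occupies the same cells $\langle x,y\rangle_i$.

\emph{Slots.} For $0\le l\le N$, a \emph{block of level $l$} is the set of the $2^{N-l}$ cells with given $l$ leading bits. Number its cells from $0$ upwards. For $t<T-1$, let $B$ be the block of level $l$ that contains $p_t$. The \emph{slot} $s_l(t)$ is the cell of $B$ with number $|\{t'<t:p_{t'}\in B\}|$. It exists because the $p_t$ are distinct. Each map $s_l$ is injective, $s_0(t)=t$, and $s_N(t)=p_t$.

\emph{The program.} A request travels from $t$ to $p_t$ through the slots, and the answer returns by the same route. Counters record how many earlier requests went into each half of a block. In the following rules $l$ ranges over $0,\dots,N-1$, and $b$ denotes the $(l+1)$-th leading bit of $\pi(v)$.
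\begin{enumerate}
\item Derive $\Val[0]=v_0$, and $\Val[x]=0$ for $x\ge T$. Derive $\Cnt_l[x]=(0,0)$ if $x$ is the first cell of a block of level $l$.
\item From $\Val[x]=v$ with $x<T-1$, derive $\Req_0[x]=(v,x)$.
\item Suppose $\Req_l[x]=(v,s_0,\dots,s_l)$ and $\Cnt_l[x]=(m_0,m_1)$. Let $s_{l+1}$ be cell number $m_b$ of the block of level $l+1$ that contains $\pi(v)$. Send $(v,s_0,\dots,s_{l+1})$ to $\Req_{l+1}[s_{l+1}]$ through an ascending channel reserved for $(l,b)$.
\item From the same premises, unless $x$ is the last cell of its block of level $l$, send the pair $(m_0,m_1)$ with $m_b$ increased by one to $\Cnt_l[x+1]$. Use an ascending channel reserved for $l$.
\item From $\Req_N[x]=(v,s_0,\dots,s_N)$ and $\Val[x]=v'$, derive $\Ans_N[x]=(v,s_0,\dots,s_N,v')$.
\item If $\Ans_{l+1}[x]=(v,s_0,\dots,s_N,v')$, send this word to $\Ans_l[s_l]$ through a descending channel reserved for $(l,b)$.
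\item If $\Ans_0[x]=(v,s_0,\dots,s_N,v')$, send $f(v,v')$ to $\Val[x+1]$ through one further ascending channel.
\end{enumerate}
This program has polynomial size.

\emph{Functionality.} Call the following facts \emph{intended}:
\begin{itemize}
\item $\Val[p]=v_p$, for $p<2T$;
\item $\Req_l[s_l(t)]=(v_t,s_0(t),\dots,s_l(t))$, for $t<T-1$ and $l\le N$;
\item $\Ans_l[s_l(t)]=(v_t,s_0(t),\dots,s_N(t),v_{p_t})$, for $t<T-1$ and $l\le N$;
\item $\Cnt_l[x]=(m_0,m_1)$, where $x$ is cell number $j$ of a block of level $l<N$ that contains at least $j$ of the $p_t$, and where $m_0$ of the first $j$ of these, in order of time, lie in the lower half of the block and $m_1$ in the upper half;
\item the facts inside the channels that arise from the messages sent by these facts.
\end{itemize}
By the definition of the slots, the intended facts are closed under the rules, so every derivable fact is intended. Outside the channels they give at most one value to each entry. It remains to show that two messages in one channel never meet.

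If $\langle x,x+1\rangle_i=\langle x',x'+1\rangle_i$, then $x$ and $x'$ have the same quotient and the same remainder modulo $2^i$, so $x=x'$. This settles rules 4 and 7.

For rules 3 and 6, suppose that times $t<t'$ use the channels for $(l,b)$ and that
\[
\langle s_l(t),s_{l+1}(t)\rangle_i=\langle s_l(t'),s_{l+1}(t')\rangle_i .
\]
The left-hand side has the same $l$ leading bits as $p_t$, and the right-hand side the same as $p_{t'}$. As $b$ is also the same, $p_t$ and $p_{t'}$ lie in one block $B'$ of level $l+1$. Let $B\supseteq B'$ be the block of level $l$. Then
\[
0<s_{l+1}(t')-s_{l+1}(t)\le s_l(t')-s_l(t),
\]
because these differences count the times $t''\in[t,t')$ with $p_{t''}\in B'$ and with $p_{t''}\in B$, respectively. But the assumed equality makes the first difference divisible by $2^i$ and the second smaller than $2^i$. This is a contradiction, so the program is functional.

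\emph{Derivability.} Let $t<T-1$. Assume inductively that $\Val[p]=v_p$ is derivable for all $p\le t$, and that the intended requests and counters at the slots of all earlier times are derivable. Rule 2 gives the request at $s_0(t)$. The counter at $s_l(t)$ comes from rule 1, or from rule 4 applied at the preceding cell, which is the slot of an earlier time. So rule 3 gives the requests at $s_1(t),\dots,s_N(t)$ in turn. Since $p_t\le t$ or $p_t\ge T$, the fact $\Val[p_t]=v_{p_t}$ is derivable. Rules 5, 6 and 7 now yield $\Val[t+1]=v_{t+1}$. \qed
\end{proof}

\begin{proposition}
\label{prop:cube}
One can construct in polynomial time a cube system $\mathcal E(\Pi,N)$ of dimension $N$ such that:
\begin{enumerate}
\item if $\mathcal E(\Pi,N)$ succeeds, then the $N$-run of $\Pi$ accepts;
\item if the $N$-run of $\Pi$ accepts within $2^N/(5N^3)$ steps, then $\mathcal E(\Pi,N)$ succeeds.
\end{enumerate}
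\end{proposition}

\begin{proof}
Take the program of Lemma~\ref{lem:route}, with circuits over $\neg$ and $\wedge$. For each array $X$, bit position $j$ and $b\in\{0,1\}$, introduce a predicate $X^{j,b}$.

For each gate $\gamma$ in the circuit of each computation rule, introduce predicates $\gamma^0$ and $\gamma^1$. For an input gate, $\gamma^b$ is the appropriate $X^{j,b}$, $Y^{j,b}$ or $[x_i=b]$. A negation gate exchanges the two predicates. For $\gamma=\gamma_1\wedge\gamma_2$, put $\gamma^1=\gamma_1^1\wedge\gamma_2^1$ and $\gamma^0=\gamma_1^0\vee\gamma_2^0$.

Define $Z^{j,b}(x)$ by a disjunction with one term for each rule that writes to $Z$. A hop from $X$ contributes $X^{j,b}(x^{(i)})$. A computation rule contributes
\[
(X^{0,0}\vee X^{0,1})\wedge(Y^{0,0}\vee Y^{0,1})\wedge\delta^1\wedge\gamma_j^b ,
\]
evaluated at $x$. Here $\delta$ is the output gate for definedness, $\gamma_j$ is the $j$-th output gate, and the conjuncts for absent premises are dropped. Auxiliary predicates bring the equations into the required form.

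In the least solution, $X^{j,b}(x)$ holds iff $X[x]$ has a derivable value whose $j$-th bit is $b$. The ``if'' part is an induction on derivations. The ``only if'' part is an induction on the stages of the least solution, together with the following claim: if $\gamma^b(x)$ holds and the premises of the rule of $\gamma$ have derivable values at $x$, then $\gamma$ evaluates to $b$ on these values. The values are unique by functionality.

Take $(\Val^{0,1},T-1)$ as the target. Both assertions follow from Lemma~\ref{lem:once}, since $(2N^3+2)\,2^N/(5N^3)\le T-1$ for $N\ge5$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the procedure}
\label{sec:lower}

We now translate a cube system into a formula that is satisfiable iff the system does not succeed. We begin with an informal outline.

A state of a model will carry a point of the cube. The obvious encoding uses an atom for each coordinate, and further modal formulae to preserve that atom along the relations. This multiplies the rank by a constant. Instead, we store each coordinate in a single modal formula, which Lemma~\ref{lem:sees} preserves at no further cost. (For the use of modal formulae in place of atoms, compare \cite{Hal95}.)

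The bits are arranged in a table, and the coalitions are chosen so that one step can change only one row. A parity check on the columns then prevents all changes except the intended one. As a result, two common knowledge operators suffice for moving along all $N$ coordinates.

\subsection{Layouts and mode systems}

\begin{definition}
A \emph{layout} with $r$ rows and $h$ colours, where $2\le h\le r$, consists of operators $P_1,\dots,P_r$, $O_1,\dots,O_h$ and $U$ such that:
\begin{description}
\item[(L1)] each step of each $O_c$ sees $U$, sees no $O_{c'}$ with $c'\ne c$, and sees all but at most one of $P_1,\dots,P_r$;
\item[(L2)] for each row $j$ there is a colour $c_j$ such that some step of $O_{c_j}$ does not see $P_j$.
\end{description}
\end{definition}

\begin{example}
\label{ex:layouts}
We shall use four layouts.
\begin{description}
\item[(A)] The agents are $a_{c,j}$ for $c\in\{1,2\}$ and $1\le j\le r$, and $h=2$. Put $O_c=\C{\{a_{c,1},\dots,a_{c,r}\}}$, $P_j=\C{\Sigma\setminus\{a_{1,j},a_{2,j}\}}$ and $U=\C\Sigma$.
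\item[(B)] There are $k\ge2$ agents, $A_1,\dots,A_r$ are the coalitions of size $\lfloor k/2\rfloor$, and $h=r$. Put $O_j=\D{A_j}$, $P_j=\C{\Sigma\setminus A_j}$ and $U=\C\Sigma$.
\item[(C)] The agents are $a_0,\dots,a_r$, and $h=r$. Put $O_j=\D{\Sigma\setminus\{a_j\}}$, $P_j=\D{a_j}$ and $U=\D{a_0}$.
\item[(D)] The agents are $a$ and $b$, and $h=r=2$. Put $O_1=P_2=\D a$, $O_2=P_1=\D b$ and $U=\C{\{a,b\}}$.
\end{description}
In (A), the step $\{a_{c,j}\}$ sees $O_{c'}$ iff $c'=c$, and sees $P_{j'}$ iff $j'\ne j$. In the other three, the step of $O_j$ sees $O_{j'}$ iff $j'=j$, and sees $P_{j'}$ iff $j'\ne j$. All these steps see $U$. So (L1) and (L2) hold.
\end{example}

Fix a layout with $r\le N+1$, and put $\ell=\lceil N/(r-1)\rceil$. A \emph{table} is a matrix of bits with $r$ rows and $\ell$ columns. Two tables are \emph{adjacent} if they agree outside some one row. For a table $y$ and a position $e$, let $y\oplus e$ be $y$ with the entry $y_e$ inverted. We extend this notation to sets of tables.

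\begin{definition}
A \emph{mode system} is a finite set of \emph{modes}. Each mode $m$ has a \emph{domain} $Y_m$, which is a set of tables, a colour $c(m)$, and a list of at most two \emph{demands}, which are sets of modes. For $y\in Y_m$, let $[y]_m$ be the connected component of $y$ in the adjacency graph on $Y_m$.

A set $X$ of pairs $(m,y)$ with $y\in Y_m$ is \emph{supported} if, for each $(m,y)\in X$ and each demand $E$ of $m$, there is $(m',y')\in X$ with $m'\in E$ and $y'\in[y]_m$. A pair is \emph{alive} if it belongs to a supported set.
\end{definition}

The alive pairs form a supported set. If $(m,y)$ is alive, then so is $(m,y')$ for every $y'\in[y]_m$, since the condition depends only on the component.

\begin{lemma}
\label{lem:modes}
From the layout and a cube system $\mathcal E$ of dimension $N$ one can construct, in time polynomial in $N$ and their sizes, a mode system and a pair $(m_*,y_*)$ such that:
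\begin{description}
\item[(M1)] each domain is given by a propositional formula in the entries of the table;
\item[(M2)] no mode in a demand of $m$ has colour $c(m)$;
\item[(M3)] if $y'\in[y]_m$, there is a step $A$ of $O_{c(m)}$ such that $y$ and $y'$ agree on every row $j$ for which $A$ sees $P_j$;
\item[(M4)] every table in a domain has at most one column of odd parity;
\item[(M5)] $(m_*,y_*)$ is alive iff $\mathcal E$ does not succeed.
\end{description}
\end{lemma}

\begin{proof}
Let $K$ be the set of tables all of whose columns have even parity. Distinct members of $K$ are never adjacent, and the same holds for each set $K\oplus e$. Choose distinct positions $e_0,\dots,e_{N-1}$ in the first $r-1$ rows, and let $x(y)$ be the point whose $i$-th bit is $y_{e_i}$. Every point is $x(y)$ for some $y\in K$.

Each predicate $q$ becomes a mode of colour $1$, as follows.
\begin{itemize}
\item If $q(x)=[x_i=b]$, the domain is $\{y\in K:y_{e_i}\ne b\}$ and there are no demands.
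\item If $q=q'\wedge q''$, the domain is $K$ and the only demand is $\{q',q''\}$.
\item If $q=q'\vee q''$, the domain is $K$ and the demands are $\{q'\}$ and $\{q''\}$.
\item Suppose $q(x)=q'(x^{(i)})$. Let $e=e_i$ lie in row $j$, and let $e'$ be the position in row $r$ of the same column. For $b,b'\in\{0,1\}$, put $Z=\{y\in K:y_e=b,\ y_{e'}=b'\}$ and add two modes:
\[
\begin{array}{c|c|c|c}
\text{mode}&\text{domain}&\text{colour}&\text{demand}\\\hline
q^1_{bb'}&Z\cup(Z\oplus e)&c_j&\{q^2_{bb'}\}\\
q^2_{bb'}&\ (Z\oplus e)\cup(Z\oplus e\oplus e')\ &c_r&\{q'\}
\end{array}
\]
The mode $q$ has domain $K$, and its only demand consists of the four modes $q^1_{bb'}$.
\end{itemize}
The parity of $r$ bits has a formula of size $\mathcal O(r^2)$, so (M1) holds. Condition (M4) is clear.

The components of the domain of a predicate are singletons. Consider $q^1_{bb'}$. If $y$ and $\bar y\oplus e$ are adjacent, where $y,\bar y\in Z$, then they differ at $e$ and so agree outside row $j$. Hence $y=\bar y$. The components for $q^1_{bb'}$ are thus the pairs $\{y,y\oplus e\}$ with $y\in Z$. In the same way, those for $q^2_{bb'}$ are the pairs $\{y\oplus e,y\oplus e\oplus e'\}$. By the choice of colours, (M3) holds.

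For (M5), let $q$ have an equation of the fourth form and let $y\in K$. Exactly one mode $q^1_{bb'}$ has $y$ in its domain. In the component of $y$ there, only $y\oplus e$ lies in the domain of $q^2_{bb'}$. In the next component, only $y\oplus e\oplus e'$ lies in $K$. So $(q,y)$ is alive iff $(q',y\oplus e\oplus e')$ is alive. Moreover, $x(y\oplus e\oplus e')=x(y)^{(i)}$.

An induction on the stages of the least solution now shows that $(q,y)$ is not alive when $q(x(y))$ is true. Conversely, take all pairs $(q,y)$ with $y\in K$ and $q(x(y))$ false. For those of the fourth form, add the two intermediate pairs just described. The resulting set is supported. So (M5) holds for $m_*=q_*$ and any $y_*\in K$ with $x(y_*)=x_*$.

It remains to secure (M2). If a mode $m'$ in a demand of $m$ has colour $c(m)$, replace it there by a new mode of another colour, with domain $Y_m\cap Y_{m'}$ and the single demand $\{m'\}$. This domain is included in $K$ or in some $K\oplus e$, so its components are singletons. A supported set of the new system therefore restricts to one of the old system. In the other direction, it suffices to pair the new mode with each $y\in Y_m$ for which $(m',y)$ is in the old set. So the other conditions are preserved. \qed
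\end{proof}

\subsection{From mode systems to formulae}

In the next two lemmas, $\mathcal E$ is a cube system of dimension $N$ whose size is bounded by a fixed polynomial in $N$.

\begin{lemma}
\label{lem:formula}
From $\mathcal E$ and a layout with $r\le N+1$ rows and $h$ colours one can construct, in time polynomial in $N$ and the size of the layout, a formula $\theta$ that is satisfiable iff $\mathcal E$ does not succeed. It uses only the operators of the layout, has modal depth $3$ and $\mathcal O(\log N)$ atoms, and satisfies
\[
d(\theta)\le r\,\lceil N/(r-1)\rceil+\mathcal O(h\log N).
\]
\end{lemma}

\begin{proof}
Take the mode system of Lemma~\ref{lem:modes}. Identify its modes with non-zero binary numbers of $g=\mathcal O(\log N)$ digits. Each state will carry a table and, for each colour, a \emph{register} of $g$ bits.

Number these $r\ell+hg$ bits from $1$ upwards. Let $z$ be a tuple of $\lceil\log(r\ell+hg+1)\rceil$ atoms, read as a binary number, and let $[z=e]$ be the conjunction of literals saying that this number is $e$. Represent bit $e$ by
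\[
\xi_e=\begin{cases}
P_j\neg[z=e]&\text{if $e$ is in row $j$ of the table,}\\
O_c\neg[z=e]&\text{if $e$ is in register $c$.}
\end{cases}
\]
We use three kinds of Boolean combinations of the $\xi_e$. The formula $\on(m)$ says that register $c(m)$ holds $m$. The formula $\dom(m)$ says that the table lies in $Y_m$. The formula $\mathsf{init}$ says that the table is $y_*$.

For a colour $c$ and $\nu\in\{1,2\}$, let
\[
\sigma_{c,\nu}=\bigwedge_m\Bigl(\on(m)\to\bigvee_{m'\in E_\nu(m)}\on(m')\Bigr),
\]
where $m$ ranges over the modes of colour $c$ that have a $\nu$-th demand $E_\nu(m)$. An empty conjunction is a propositional tautology. Put
\begin{align*}
\Phi&=\bigwedge_m\bigl(\on(m)\to\dom(m)\bigr)\wedge\bigwedge_{c,\nu}\neg O_c\neg\sigma_{c,\nu},\\
\theta&=\on(m_*)\wedge\mathsf{init}\wedge U\Phi .
\end{align*}
The modal subformulae of $\theta$ are the $r\ell+hg$ formulae $\xi_e$, at most $2h$ formulae $O_c\neg\sigma_{c,\nu}$, and $U\Phi$. This gives the stated bounds. By (M5), it remains to show that $\theta$ is satisfiable iff $(m_*,y_*)$ is alive.

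\smallskip
Suppose that $\theta$ is true at a state of a model, and let $W$ be the $R(U)$-class of that state. Then $\Phi$ holds throughout $W$. For $s\in W$, let $y(s)$ be the table given by the truth values of the $\xi_e$ at $s$. Put
\[
X=\{(m,y(s)):s\in W\text{ and }\on(m)\text{ is true at }s\}.
\]
Then $(m_*,y_*)\in X$, and $y\in Y_m$ for all $(m,y)\in X$.

Let $\on(m)$ be true at $s\in W$, let $c=c(m)$, and let $E_\nu(m)$ be a demand. By $\Phi$, a path along steps of $O_c$ leads from $s$ to a state $s'$ where $\sigma_{c,\nu}$ is true. These steps see $U$ and $O_c$. So, by Lemma~\ref{lem:sees}, the path stays in $W$ and $\on(m)$ is true all along it. Hence all its tables lie in $Y_m$. Consecutive tables are adjacent, by (L1) and the following consequence of Lemma~\ref{lem:sees}:
\begin{equation}
\label{eq:rows}
\text{if $A$ sees $P_j$, then $R_A$-related states of $W$ have the same row $j$.}
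\end{equation}
Thus $y(s')\in[y(s)]_m$. As $\sigma_{c,\nu}$ and $\on(m)$ are true at $s'$, we have $(m',y(s'))\in X$ for some $m'\in E_\nu(m)$. So $X$ is supported, and $(m_*,y_*)$ is alive.

\smallskip
Conversely, suppose that $(m_*,y_*)$ is alive. We define a pseudo-model whose states are the triples $(y,\rho,\zeta)$ such that:
\begin{itemize}
\item $y$ is a table in the domain of some mode;
\item $\rho=(\rho_1,\dots,\rho_h)$, where each $\rho_c$ is $0$ or a mode $m$ of colour $c$ with $(m,y)$ alive;
\item $\zeta$ is $0$ or the number of a bit that has value $0$ in $(y,\rho)$.
\end{itemize}
The atoms $z$ spell $\zeta$. Two states are related by $R_A$ if they agree on every row $j$ for which $A$ sees $P_j$, and on every $\rho_c$ for which $A$ sees $O_c$. These are equivalence relations, and they shrink as $A$ grows.

The formula $\xi_e$ is true at $(y,\rho,\zeta)$ iff bit $e$ has value $1$ in $(y,\rho)$. Indeed, a value $1$ is preserved by the steps of the operator of $\xi_e$, so no state reachable by these steps satisfies $[z=e]$. If the value is $0$, then $(y,\rho,e)$ is a state that satisfies $[z=e]$, and it is related to $(y,\rho,\zeta)$ by every $R_A$. In particular, the implications $\on(m)\to\dom(m)$ hold everywhere.

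Consider $\neg O_c\neg\sigma_{c,\nu}$ at $(y,\rho,\zeta)$. If $\rho_c$ is $0$ or has no $\nu$-th demand, then $\sigma_{c,\nu}$ is true at this very state. Otherwise let $m=\rho_c$, and choose an alive pair $(m',y')$ with $m'\in E_\nu(m)$ and $y'\in[y]_m$. The pair $(m,y')$ is alive too. By (M2) we may put $\rho'_c=m$ and $\rho'_{c(m')}=m'$, and set the other registers to $0$. Then $(y',\rho',0)$ is a state that satisfies $\sigma_{c,\nu}$.

Let $A$ be the step of $O_c$ given by (M3). By (L1) it sees no $O_{c'}$ with $c'\ne c$, so $R_A$ relates $(y,\rho,\zeta)$ to $(y',\rho',0)$. Thus $\Phi$ holds at all states. Consequently $\theta$ is true at a state with table $y_*$ and with $m_*$ in register $c(m_*)$. By Proposition~\ref{prop:pseudo}, $\theta$ is satisfiable. \qed
\end{proof}

With two agents the table has two rows, so the construction above has at least $2^{2N}$ types. But the two rows are nearly equal, and a different representation takes advantage of this.

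\begin{lemma}
\label{lem:two}
From $\mathcal E$ one can construct, in time polynomial in $N$, a formula $\theta$ with the operators $\D a$, $\D b$ and $\C{\{a,b\}}$ only, which is satisfiable iff $\mathcal E$ does not succeed. It has rank $\mathcal O(N^2)$, and
\[
N\le\log\tau(\theta)\le N+\mathcal O(N/\log N).
\]
\end{lemma}

\begin{proof}
Use layout (D), for which $\ell=N$, and change the preceding construction as follows. Take new atoms $p_1,\dots,p_N$ and a tuple $z'$ of $\lceil\log(N+1)\rceil$ new atoms. Represent the entry in row $1$ and column $i$ by $p_i$, and the entry in row $2$ and column $i$ by $p_i\leftrightarrow\neg[z'=i]$. The registers are represented as before.

Put $\lambda=\lceil\log N\rceil$, and split the columns into $\lceil N/\lambda\rceil$ groups of size at most $\lambda$. For each row $j$, each group, and each assignment of bits to that part of the row, let $\kappa$ be the propositional formula that describes the assignment. Add all the implications $\kappa\to P_j\kappa$ to $\Phi$. There are $\mathcal O(N^2)$ of them.

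The first half of the preceding proof uses the representation of the table only through \eqref{eq:rows}. That property now follows from the new conjuncts and the inclusion $R_A\subseteq R(P_j)$.

In the second half, let the $p_i$ spell row $1$ of $y$. Let $z'$ spell the index of the odd column of $y$, or $0$ if there is none. By (M4), both rows are then represented correctly. The new conjuncts hold because $R(P_j)$ preserves row $j$. The rest of the argument is unchanged.

Every valuation of the atoms extends to a type, so $\tau\ge2^N$. Apart from the formulae $P_j\kappa$, there are $N+\mathcal O(\log N)$ atomic and modal subformulae. A type that contains $P_j\kappa$ contains $\kappa$, and the atoms of the type make just one $\kappa$ true for each row and group. So the formulae $P_j\kappa$ multiply the number of types by at most $2^{2\lceil N/\lambda\rceil}$. \qed
\end{proof}

\subsection{The lower bounds}

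The last step is the diagonal argument of the time hierarchy theorem.

\begin{lemma}
\label{lem:diag}
Let $\theta(\Pi,N)$ be formulae of rank $\mathcal O(N^2)$, computable in time polynomial in $N$, such that $\theta(\Pi,N)$ is satisfiable iff $\mathcal E(\Pi,N)$ does not succeed. Let $\mathcal A$ be an algorithm that decides satisfiability of all these formulae. Then there is a program $\Pi$ such that, for all sufficiently large $N$, the formula $\theta(\Pi,N)$ is satisfiable and $\mathcal A$ takes at least $2^N/N^4$ steps on it.
\end{lemma}

\begin{proof}
Let $\Pi$ be the following program. Given the code of a program $\Pi'$ and a number $N$, it computes $\theta(\Pi',N)$, runs $\mathcal A$ on this formula, and accepts iff $\mathcal A$ answers ``satisfiable''.

For large $N$, the code of $\Pi$ has at most $N$ bits, and the word length of $\mathcal A$ is $\mathcal O(N^2)$ and hence less than $N^3$. So $\Pi$ can keep the memory of $\mathcal A$ in the upper half of its own. By masking results, it performs each instruction of $\mathcal A$ in constantly many steps.

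The $N$-run of $\Pi$ applies $\mathcal A$ to $\theta=\theta(\Pi,N)$. If $\theta$ were unsatisfiable, then $\mathcal E(\Pi,N)$ would succeed. By Proposition~\ref{prop:cube} the run would accept, so $\mathcal A$ would have answered wrongly. Hence $\theta$ is satisfiable. It follows that the run accepts although $\mathcal E(\Pi,N)$ does not succeed.

By Proposition~\ref{prop:cube} again, the run takes more than $2^N/(5N^3)$ steps. If $\mathcal A$ takes $t$ steps on $\theta$, this gives $N^{\mathcal O(1)}+\mathcal O(t)>2^N/(5N^3)$. So $t\ge2^N/N^4$ for large $N$. \qed
\end{proof}

\begin{theorem}
\label{thm:lower}
For each of the classes of formulae below there is a constant $\alpha$ with the following property. Let $\mathcal A$ be any deterministic word RAM algorithm that decides satisfiability on the class. Then for all sufficiently large $d$ the class contains a satisfiable formula of rank at most $d$, length at most $d^\alpha$ and modal depth $3$, with $\mathcal O(\log d)$ atoms and $\mathcal O(d)$ agents, on which $\mathcal A$ takes at least the stated number of steps.
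\begin{enumerate}
\item Formulae with common knowledge operators only, over any number of agents: $2^d/d^\alpha$ steps.
\item Formulae over a fixed set of $k\ge2$ agents: $2^{(1-1/r)d}/d^\alpha$ steps, where $r=\binom{k}{\lfloor k/2\rfloor}$ and $\alpha$ depends on $k$.
\item Formulae with distributed knowledge operators only, over any number of agents: $2^{d-\alpha\sqrt{d\log d}}$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:formula} to $\mathcal E(\Pi,N)$ and a layout from Example~\ref{ex:layouts}, and then apply Lemma~\ref{lem:diag}. For every large $N$ this gives a satisfiable formula of length $N^{\mathcal O(1)}$ on which $\mathcal A$ takes at least $2^N/N^4$ steps. The size of $\mathcal E(\Pi,N)$ is bounded independently of $\Pi$. So neither the bound on the length nor the constant $\alpha'$ below depends on $\mathcal A$.
\begin{enumerate}
\item Use layout (A) with $r=N+1$. The rank is at most $N+\alpha'\log N$. Take $N=d-\lceil\alpha'\log d\rceil$.
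\item Use layout (B). The rank is at most $\frac r{r-1}N+\alpha'r\log N$. Take $N=\lfloor(1-1/r)(d-\alpha'r\log d)\rfloor$.
\item Use layout (C) with $r=\lceil\sqrt{N/\log N}\,\rceil+1$. The rank is at most $N+\frac N{r-1}+\mathcal O(r\log N)\le N+\alpha'\sqrt{N\log N}$. Take $N=d-\lceil\alpha'\sqrt{d\log d}\,\rceil$.
\end{enumerate}
In each case the rank is at most $d$, and $2^N/N^4$ is at least the stated bound for a suitable $\alpha$. \qed
\end{proof}

\begin{theorem}
\label{thm:two}
Let $\mathcal A$ be any deterministic word RAM algorithm that decides satisfiability of formulae over two agents. There is a sequence of satisfiable formulae over two agents, with $\tau\to\infty$ and of length $(\log\tau)^{\mathcal O(1)}$, on which $\mathcal A$ takes at least $\tau^{1-\mathcal O(1/\log\log\tau)}$ steps.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:diag} to the formulae of Lemma~\ref{lem:two}. They have length $N^{\mathcal O(1)}$, they require $2^{N-4\log N}$ steps, and $N\le\log\tau\le N(1+\mathcal O(1/\log N))$. \qed
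\end{proof}

\begin{corollary}
Satisfiability in \CM\ is decidable on a deterministic word RAM in time $\tau\,(kn)^{\mathcal O(1)}$, and hence in time $2^d(kn)^{\mathcal O(1)}$. Let $0<\varepsilon<1$. In that model it is not decidable in time $\tau^{1-\varepsilon}n^{\mathcal O(1)}$ for any fixed number $k\ge2$ of agents. When the number of agents is unbounded, it is not decidable in time $(2-\varepsilon)^d(kn)^{\mathcal O(1)}$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper}, Theorem~\ref{thm:two} and the first part of Theorem~\ref{thm:lower}. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
\label{sec:conclusion}

We have shown that satisfiability in \CM\ can be tested in little more time than it takes to list the types of the input. In the worst case, no deterministic word RAM algorithm saves a fixed power of that number, even for two agents. With unboundedly many agents, the time as a function of the rank is $2^d$, up to polynomial factors. The following questions remain open.

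\begin{itemize}
\item For a fixed number $k$ of agents, the best base as a function of the rank lies between $2^{1-1/r}$ and $2$, where $r=\binom k{\lfloor k/2\rfloor}$. We have not determined it. For two agents the range is from $\sqrt2$ to $2$.
\item We do not claim that the base $3^{1/3}$ is optimal as a function of the length. Our hard formulae are polynomially longer than their rank.
\item The diagonal argument applies to deterministic programs. It says nothing about randomized algorithms or non-uniform circuits.
\end{itemize}

\end{document}
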